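# The Price of an Exact Penalty in Single-loop Stochastic Optimization with Weakly-Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li, Hu, Lin and Yang recently gave a single-loop penalty method that finds a nearly $\epsilon$-KKT solution of a stochastic, non-smooth, weakly convex constrained problem with $O(\epsilon^{-6})$ samples. They credit this rate to the hinge penalty, which is exact and admits a constant penalty parameter, and they estimate $O(\epsilon^{-12})$ for the squared hinge. We prove a lower bound for their algorithm with an arbitrary convex penalty and find that the true ranking is the opposite. The hinge needs **$\Omega(\epsilon^{-6})$ samples for every step size, tracking rate, batch size and penalty parameter**. So does every exact penalty, and every penalty that does not depend on $\epsilon$. The hard problems have four variables and one linear constraint. With a clipped squared hinge, the same algorithm needs only **$O(\epsilon^{-5})$ samples, and no penalty does better**. The plain squared hinge attains this rate up to a logarithm when the oracles are bounded and the start is feasible.

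## 1 Introduction

We study the inequality constrained problem
$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x)\quad\text{s.t.}\quad h_k(\mathbf x)\le 0,\quad k=1,\dots,m,\tag{1}$$
in which all functions are weakly convex, possibly non-smooth, and observed through samples. Such constraints express, for example, that a classifier is fair across groups or that a fine-tuned model has not forgotten an earlier task.

The first guarantees for (1) came from double-loop methods, which use $O(\epsilon^{-6})$ samples (Ma et al., 2020; Boob et al., 2023). Yang et al. (2026) matched this rate with a single loop. Their algorithm keeps a variance-reduced estimate $u_k$ of each constraint value and takes stochastic subgradient steps on $F+\frac1m\sum_k\psi(h_k)$, evaluating the slope of $\psi$ at $u_k$. Their main design choice is the hinge $\psi(u)=\beta[u]_+$. They prefer it to the squared hinge because the latter needs a penalty parameter of order $1/\epsilon$.

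The best lower bound we know for this problem is the unconstrained one, $\Omega(\epsilon^{-4})$. It does not tell us whether the remaining factor $\epsilon^{-2}$ is lost in the analysis or in the method. We therefore ask: *"Can a sharper analysis, a better tuning, or a different penalty take this algorithm below $\epsilon^{-6}$, and how far?"*

**Table 1.** Sample complexity of finding a (nearly) $\epsilon$-KKT solution. Regularity conditions differ among the cited works. The last four rows concern Algorithm 1.

| Reference | Loop | Penalty | Smoothness | Complexity |
|---|---|---|---|---|
| Ma et al. (2020); Boob et al. (2023) | Double | none | none | $O(\epsilon^{-6})$ |
| Liu & Xu (2025) | Single | smoothed hinge | none | $O(\epsilon^{-6})$ |
| Yang et al. (2026) | Single | hinge | none | $O(\epsilon^{-6})$ |
| Yang et al. (2026, §4.2) | Single | squared hinge | none | $O(\epsilon^{-12})$ |
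| Chen et al. (2025) | Single | smoothed hinge | $F,h_k$ | $O(\epsilon^{-5})$ |
| Chen et al. (2025) | Double | smoothed hinge | none | $\tilde O(\epsilon^{-5})$ |
| Corollary 4.2 | Single | hinge, or any exact penalty | none | $\Omega(\epsilon^{-6})$ |
| Corollary 4.2 | Single | any | none | $\Omega(\epsilon^{-5})$ |
| Theorem 5.1 | Single | clipped squared hinge | none | $O(\epsilon^{-5})$ |
| Theorem 5.2 (bounded oracles, feasible start) | Single | squared hinge | none | $O(\epsilon^{-5}\log\frac1\epsilon)$ |

Only a different penalty helps, and it gains exactly one power of $\epsilon$. Our contributions are the following.

- We attach to every convex penalty a width $\nu\in[\epsilon^2,\epsilon]$, which measures how gradually its slope rises, and prove that the algorithm needs $\Omega(\epsilon^{-4}\nu^{-1})$ samples under every tuning. Exact penalties have $\nu=\epsilon^2$. The bound covers the best iterate and all averages of iterates, and it extends to the SPIDER estimator.
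- We prove a matching upper bound for every width. To our knowledge, the case $\nu=\Theta(\epsilon)$ is the first single-loop $O(\epsilon^{-5})$ guarantee for non-smooth weakly convex stochastic constraints.
- We show that the plain squared hinge is faster than the hinge by a factor $\tilde\Theta(1/\epsilon)$ in the worst case over a common class of problems.

## 2 Related Work

The algorithm of Yang et al. (2026) applies the method of Hu et al. (2023) for non-smooth coupled compositional optimization to a penalized objective. It tracks constraint values with MSVR (Jiang et al., 2022), which for one constraint is the STORM recursion (Cutkosky & Orabona, 2019). Liu & Xu (2025) use SPIDER (Fang et al., 2018) instead and need $O(\epsilon^{-4})$ subgradients and $O(\epsilon^{-6})$ constraint values. The switching method of Huang & Lin (2023) needs $\tilde O(\epsilon^{-8})$ samples. For smooth problems, Li et al. (2024) obtain $O(\epsilon^{-7})$ with a squared hinge, and Tang et al. (2026) report $O(\epsilon^{-3})$ when every sample function is smooth.

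The work closest to our upper bounds is Chen et al. (2025). They smooth the hinge at scale $\epsilon$ and reach the exponent $5$, using one loop for smooth functions and two loops for weakly convex ones. Our clipped squared hinge is a shifted version of the Huber function used by them and by Liu & Xu (2025). What we add is an analysis that needs neither smoothness nor an inner loop. It modifies the Moreau envelope argument of Davis & Drusvyatskiy (2019) by placing the tracking error inside the envelope.

Without constraints, $\Omega(\epsilon^{-4})$ oracle calls are necessary for smooth stochastic problems (Arjevani et al., 2023), and for weakly convex problems even with an exact oracle (Li & Pan, 2026). Wang & Yang (2023) give lower bounds for convex coupled compositional problems. Our lower bound concerns one family of algorithms over all of its tunings, as does that of Drori & Shamir (2020) for SGD. A long ramp with slope of order $\epsilon$ is a standard ingredient of such examples (Cartis et al., 2010). The new ingredient is a sequence of barriers on the ramp that are switched on by the error in the constraint estimate.

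## 3 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[u]_+=\max\{u,0\}$. A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex, and $\partial g$ denotes its subdifferential. Let $\mathcal X$ be the feasible set of (1), and let
$$F_*=\inf_{\mathcal X}F,\qquad P(\mathbf x)=\frac1m\sum_{k=1}^m[h_k(\mathbf x)]_+.$$

**Assumption 3.1.** $F$ and all $h_k$ are $\rho$-weakly convex and $L$-Lipschitz, and $F_*>-\infty$.

**Assumption 3.2.** There is $\delta>0$ with $\operatorname{dist}(0,\partial P(\mathbf x))\ge\delta$ for all $\mathbf x\notin\mathcal X$.

**Assumption 3.3.** The oracles satisfy $\mathbb E\,\partial F(\mathbf x,\xi)\in\partial F(\mathbf x)$, $\mathbb E\,\partial h_k(\mathbf x,\xi)\in\partial h_k(\mathbf x)$ and $\mathbb E\,h_k(\mathbf x,\xi)=h_k(\mathbf x)$. Each of
$$\|\partial F(\mathbf x,\xi)\|,\qquad\|\partial h_k(\mathbf x,\xi)\|,\qquad|h_k(\mathbf x,\xi)-h_k(\mathbf x)|,\qquad\frac{|h_k(\mathbf x,\xi)-h_k(\mathbf y,\xi)|}{\|\mathbf x-\mathbf y\|}$$
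has second moment at most $L^2$. We call the oracles *bounded* if these four quantities never exceed $L$.

These are the assumptions of Yang et al. (2026) with the constants merged. We have made explicit two conditions that their proof uses: boundedness from below, and the second moment bound on $\partial h_k(\mathbf x,\xi)$.

**Definition 3.4.** Let $\mathcal K_\epsilon$ be the set of points $\bar{\mathbf x}$ for which some $\boldsymbol\lambda\in\mathbb R^m_+$ satisfies
$$\operatorname{dist}\Big(0,\partial F(\bar{\mathbf x})+\sum_k\lambda_k\partial h_k(\bar{\mathbf x})\Big)\le\epsilon,\qquad h_k(\bar{\mathbf x})\le\epsilon,\qquad|\lambda_kh_k(\bar{\mathbf x})|\le\epsilon\quad\text{for all }k.$$
A point is a *nearly $\epsilon$-KKT solution* if it lies within distance $\epsilon$ of such an $\bar{\mathbf x}$ whose multipliers also satisfy $\lambda_k=0$ whenever $h_k(\bar{\mathbf x})<0$.

A *penalty* is a convex function $\psi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$. It includes the penalty parameter and may depend on $\epsilon$. We fix a selection $\Lambda(u)\in\partial\psi(u)$, which is nonnegative and nondecreasing. For $\psi(u)=\beta[u]_+$, the following is Algorithm 1 of Yang et al. (2026). Here $h_k(\mathbf x;\mathcal B)$ and $\partial h_k(\mathbf x;\mathcal B)$ denote averages over a mini-batch $\mathcal B$.

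> **Algorithm 1** (penalty $\psi$, step size $\eta$, tracking rate $\gamma$, batch sizes $B$ and $B_c$).
>
> Set $\mathbf x_{-1}=\mathbf x_0$ and $\gamma'=1-\gamma+\frac{m-B_c}{B_c(1-\gamma)}$, where the fraction is $0$ if $B_c=m$. Let $u_k^0$ be $h_k(\mathbf x_0)$ or a mini-batch estimate of it. For $t=0,\dots,T-1$:
>
> 1. Draw a uniform set $\mathcal B_c^t$ of $B_c$ constraints, a batch $\mathcal B_k^t$ of $B$ independent samples for each $k\in\mathcal B_c^t$, and a sample $\xi^t$.
> 2. For $k\in\mathcal B_c^t$, set $u_k^{t+1}=(1-\gamma)u_k^t+\gamma h_k(\mathbf x_t;\mathcal B_k^t)+\gamma'\big(h_k(\mathbf x_t;\mathcal B_k^t)-h_k(\mathbf x_{t-1};\mathcal B_k^t)\big)$. For all other $k$, set $u_k^{t+1}=u_k^t$.
> 3. Set $G_t=\partial F(\mathbf x_t,\xi^t)+\frac1{B_c}\sum_{k\in\mathcal B_c^t}\Lambda(u_k^t)\,\partial h_k(\mathbf x_t;\mathcal B_k^t)$ and $\mathbf x_{t+1}=\mathbf x_t-\eta G_t$.

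The *tracking error* is $e_k^t=u_k^t-h_k(\mathbf x_{t-1})$, written $e_t$ when $m=1$. We denote by $\mathcal F_t$ the history before iteration $t$, and by $\mathbb E_t$ the expectation given $\mathcal F_t$.

## 4 A Lower Bound for Every Penalty

For $\lambda>0$, let $a(\lambda)=\inf\{u:\Lambda(u)\ge\lambda\}\in[0,\infty]$. This is the violation at which the penalty produces the multiplier $\lambda$:
$$\Lambda(u)<\lambda\ \text{ for }u<a(\lambda),\qquad\Lambda(u)\ge\lambda\ \text{ for }u>a(\lambda).\tag{2}$$
The *width* of $\psi$ at accuracy $\epsilon$ is
$$\nu=\begin{cases}\max\{\epsilon^2,\ (a(2)-a(1))/8\}&\text{if }a(2)\le8\epsilon,\\ \epsilon^2&\text{otherwise.}\end{cases}$$
For $\epsilon\le1$ it lies in $[\epsilon^2,\epsilon]$.

**Theorem 4.1.** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, let $\psi$ be any penalty, and let $\eta>0$, $\gamma\in[0,1]$ and $B\ge1$ be arbitrary. Then there is a problem in $\mathbb R^4$ with one linear constraint such that:*

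*(i) Assumptions 3.1–3.3 hold with $\rho=\delta=1$ and $L=6$. The oracles are bounded, the oracle for $F$ is exact, $\mathbf x_0$ is feasible, and $F(\mathbf x_0)-F_*\le2$.*

*(ii) For every $T$, the iterates of Algorithm 1 satisfy*
$$\Pr\Big(\operatorname{dist}\big(\operatorname{conv}\{\mathbf x_0,\dots,\mathbf x_T\},\mathcal K_\epsilon\big)\le\frac1{8\epsilon}\Big)\le C\big(\epsilon^2+\epsilon^4\nu BT\big).$$

Call $\psi$ *exact* if $s=0$ minimizes $-2s+\psi(s)$. This asks only for exactness on the single problem $\min\{-2s:s\le0\}$.

**Corollary 4.2.** *Suppose that on every problem satisfying (i), with probability at least $1/2$, some convex combination of $\mathbf x_0,\dots,\mathbf x_T$ is a nearly $\epsilon$-KKT solution. Then, as $\epsilon\to0$, the number $BT$ of constraint samples is $\Omega(\epsilon^{-5})$. It is $\Omega(\epsilon^{-6})$ in each of these cases:*

*(a) $\psi(u)=\beta[u-c]_+$, for any $\beta>0$ and $c\ge0$;*

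*(b) $\psi$ is exact;*

*(c) $\psi$ does not depend on $\epsilon$.*

*Proof.* Theorem 4.1 gives $BT=\Omega(\epsilon^{-4}\nu^{-1})$, and $\nu\le\epsilon$. It remains to check that $\nu=\epsilon^2$ in the three cases. In (a), either $\beta<2$ and $a(2)=\infty$, or $a(1)=a(2)=c$. In (b), $2\in\partial\psi(0)$, so $a(1)=a(2)=0$. In (c), either $a(1)=a(2)=0$, or $a(2)>8\epsilon$ for all small $\epsilon$. ∎

**Remark:** The rate $O(\epsilon^{-6})$ in Corollary 5.4 of Yang et al. (2026) is therefore the true complexity of their method. Local post-processing cannot repair this, because the iterates stay at distance of order $1/\epsilon$ from $\mathcal K_\epsilon$.

### 4.1 The hard instances

We do not optimize constants. Put
$$\kappa=10^{-7},\qquad K=10^8,\qquad A=10^8K^2,\qquad\alpha=K\epsilon.$$
A small absolute constant $\theta_0$ is chosen after these, and $\epsilon_0$ is chosen last.

Write $\mathbf x=(\mathbf z,w)$ with $\mathbf z=(s,p,q)$. Every instance has the constraint $h(\mathbf x)=s$ and an objective
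$$F(\mathbf x)=F_0(\mathbf z)+[D(\mathbf z)-\phi(w)]_++[1-4\epsilon w]_+,\qquad\phi(w)=\alpha^2\big(2+\cos(w/\alpha)\big).\tag{3}$$
The starting point is $s_0=p_0=0$, $q_0=\min\{\eta,1\}/2$, $w_0=\alpha\arcsin(4/K)$. The convex functions $F_0$ and $D$ are taken from the first applicable row below.

| Instance | Condition | $F_0$ | $D$ | Constraint values |
|---|---|---|---|---|
| I (large step) | $\eta>6\alpha^2$ | $0$ | $\lvert q\rvert$ | exact |
| II (weak penalty) | $a(2)>8\epsilon$ | $4\lvert s-7\epsilon\rvert$ | $\alpha^2s/(2\epsilon)$ | exact |
| III (fast tracking) | $\gamma\ge\eta/(A\nu)$ | $\lvert q\rvert-s/100$ | $\alpha^2\lvert s\rvert/(300\epsilon)$ | noisy |
| IV (slow tracking) | $\gamma<\eta/(A\nu)$ | $\lvert q\rvert-\lambda_0s$ | $\lvert bs-\alpha p\rvert$ | noisy |

In Instance IV, $b=\epsilon/(4\sqrt\nu)\le1/4$, and $\lambda_0$ is chosen as follows. The interval $[1,2]$ contains $\lfloor1/(4b)\rfloor\ge1/(8b)$ consecutive intervals of length $4b$, and $a(2)-a(1)\le8\nu$. So one of them, which we call $[\lambda_0-2b,\lambda_0+2b]$, satisfies
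$$a^+-a^-\le64b\nu=16\epsilon\sqrt\nu,\qquad\text{where }a^\pm=a(\lambda_0\pm2b).\tag{4}$$

The noisy oracle is
$$h(\mathbf x,\xi)=s+\xi_1+\xi_2\operatorname{clip}(q),\qquad\partial h(\mathbf x,\xi)=\big(1,\,0,\,\xi_2\mathbf 1\{|q|<\eta/4\},\,0\big),\tag{5}$$
where $\xi_1,\xi_2$ are independent uniform signs and $\operatorname{clip}$ is the projection onto $[-\eta/4,\eta/4]$. The oracle for $F$ differentiates (3) term by term, using the left derivative of $|\cdot|$ and $[\cdot]_+$ at $0$.

**Lemma 4.3.** *Each instance satisfies Theorem 4.1(i), and every point of $\mathcal K_\epsilon$ has $w\ge1/(4\epsilon)$.*

*Proof.* We have $\alpha^2\le\phi\le3\alpha^2$, $|\phi'|\le\alpha$ and $|\phi''|\le1$. The middle term of (3) is a maximum of two $1$-weakly convex functions, so $F$ is $1$-weakly convex. For small $\epsilon$, $F_0$ is $4$-Lipschitz and $D$ is $1$-Lipschitz, so $F$ is $6$-Lipschitz. Also $F\ge0$ on $\{s\le0\}$ and $F(\mathbf x_0)\le2$. The claims about $h$ and its oracle are immediate.

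Now suppose that a point of $\mathcal K_\epsilon$ has $w<1/(4\epsilon)$. Its KKT residual has norm at most $\epsilon$ and equals
$$\big(\mathbf g_0+\vartheta\mathbf g_D+(\lambda,0,0),\ \ \vartheta\alpha\sin(w/\alpha)-4\epsilon\big),$$
where $\mathbf g_0\in\partial F_0$, $\mathbf g_D\in\partial D$, $\vartheta\in[0,1]$, and $\vartheta=0$ unless $D\ge\phi$. The last coordinate forces $\vartheta\alpha\ge3\epsilon$, and hence $D\ge\alpha^2$. Each instance now gives a contradiction.

- In I, the $q$-coordinate has size $\vartheta\ge3/K>\epsilon$.
- In II, $h=s\ge2\epsilon$.
- In III, $|s|\ge300\epsilon$, while the $s$-coordinate forces $\lambda\ge1/200$. Thus $|\lambda h|>\epsilon$.
- In IV, the $p$-coordinate has size $\vartheta\alpha\ge3\epsilon$. ∎

### 4.2 Issue with the hinge penalty

Instance IV is the main case, and we first describe it informally. The variable $w$ must descend a ramp of length $1/(4\epsilon)$. Inside the groove $\{D<\phi\}$ the ramp is unobstructed. Outside the groove, the term $-\phi(w)$ adds of order $\epsilon^{-2}$ barriers to it.

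For the hinge, the groove has width of order $\epsilon^2$ in the variable $s$. The kink of the hinge drives $s$ to the point where the *estimated* constraint vanishes, so $s$ follows the tracking error. In $1/\eta$ iterations that error moves by at least order $\sqrt{\eta/B}$, whatever $\gamma$ is. The iterate is therefore shaken out of the groove unless $B/\eta\gtrsim\epsilon^{-4}$, and $B/\eta$ is the order of the number of samples spent per barrier. A wider penalty absorbs part of the error by changing its multiplier.

We now make this precise. Let $\chi_t=\mathbf 1\{D(\mathbf z_t)>\phi(w_t)\}$. Then
$$w_{t+1}=w_t+\eta\big(4\epsilon\,\mathbf 1\{w_t<1/(4\epsilon)\}-\chi_t\alpha\sin(w_t/\alpha)\big).\tag{6}$$
Call step $t$ *blocked* if $D(\mathbf z_t)>3\alpha^2$, which implies $\chi_t=1$. In Instances II–IV, divide time into *epochs* of $N=\lfloor1/(10\eta)\rfloor\ge1/(20\eta)$ steps. An epoch is *open* if fewer than $\kappa N$ of its steps are blocked.

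**Lemma 4.4.** *In Instances II–IV, let $J$ be the number of open epochs among the first $\lfloor T/N\rfloor$. Then $\max_{t\le T}w_t\le2\pi\alpha(J+1)$.*

*Proof.* By (6), $w$ moves by at most $2\alpha\eta N\le\alpha/5$ within an epoch. Let $w^{(j)}=\alpha(\pi/2+2\pi j)$, and note that $w_0\le w^{(0)}$. Consider an epoch that starts at or below $w^{(j)}$. It certainly ends below $w^{(j+1)}$.

If the epoch is not open, it ends at or below $w^{(j)}$. This is clear if it starts below $w^{(j)}-\alpha/5$. Otherwise $w$ stays within $2\alpha/5$ of $w^{(j)}$, where $\sin(w/\alpha)\ge1/2$, so its total displacement is at most $\eta N(4\epsilon-\kappa\alpha/2)\le0$.

Induction over epochs gives $w_t\le w^{(J)}+\alpha/5$ for all $t\le T$. ∎

The probability of an open epoch is governed by
$$\theta=\frac{\epsilon^2\nu B}{\eta}\ \ge\ \frac{\nu}{6K^2}\ \ge\ \frac{\epsilon^2}{6K^2},\tag{7}$$
where the first inequality uses $\eta\le6\alpha^2$. The next lemma is the core of the argument and is proved in Appendix B.

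**Lemma 4.5.** *In Instances III and IV, suppose that $\theta\le\theta_0$. There is a positive integer $n=O(\theta^{1/4}/\eta)$ such that, for every $t_0\ge1$, the expected number of blocked steps in $[t_0,t_0+n)$ given $\mathcal F_{t_0}$ is at least $8\kappa n$.*

*Proof of Theorem 4.1.* By Lemma 4.3, it suffices to bound the probability that $\max_{t\le T}w_t\ge1/(8\epsilon)$.

In Instance I, $q_t$ alternates between $q_0$ and $q_0-\eta$, and both exceed $3\alpha^2$ in absolute value. Every step is blocked. By (6) and the choice of $w_0$, we have $w_t=w_0$ for all $t$.

In Instance II, $u^t=s_{t-1}$. As long as this is at most $8\epsilon$, (2) gives $\Lambda(u^t)<2$. The increment $s_{t+1}-s_t$ then lies in $[\eta,4\eta]$ if $s_t\le7\epsilon$, and in $[-7\eta,-4\eta]$ otherwise. By induction, $s_t\le7\epsilon+4\eta\le8\epsilon$ for all $t$. Moreover, $s_t$ passes $7\epsilon$ within $7\epsilon/\eta+1\le N$ steps and afterwards stays above $7\epsilon-7\eta>6\epsilon$. Steps with $s_t>6\epsilon$ are blocked, so only the first epoch can be open.

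In Instances III and IV, we claim that each epoch after the first is open with probability $O(\theta)$. This is trivial if $\theta>\theta_0$. Otherwise $n\le N$, and the epoch contains $M=\lfloor N/n\rfloor\ge N/(2n)$ consecutive windows of length $n$. The fractions of blocked steps in these windows lie in $[0,1]$, and by Lemma 4.5 their conditional means are at least $4\kappa$. If the epoch is open, the fractions sum to less than $2\kappa M$. By the Azuma–Hoeffding inequality, this has probability at most
$$\exp(-8\kappa^2M)=\exp\big(-\Omega(\theta^{-1/4})\big)=O(\theta).$$

Thus in Instances II–IV,
$$\mathbb EJ\le1+O(\theta T/N)=1+O(\epsilon^2\nu BT).$$
By Lemma 4.4, reaching $1/(8\epsilon)$ requires $J+1\ge1/(16\pi K\epsilon^2)$. Markov's inequality completes the proof. ∎

### 4.3 Periodic large batches do not help

For $m=1$, the SPIDER estimator with period $Q\ge2$ is obtained from Step 2 as follows. When $Q$ divides $t$, use $(\gamma,\gamma')=(1,0)$ and $B_0$ samples. At all other steps, use $(\gamma,\gamma')=(0,1)$ and $B_1$ samples. Up to a constant factor, the average cost per iteration is $B=B_0/Q+B_1$.

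**Proposition 4.6.** *With this $B$, Theorem 4.1 and Corollary 4.2 hold for the SPIDER estimator, for all $Q$, $B_0$ and $B_1$.*

The proof is in Appendix B.3.

## 5 Stochastic Algorithms that Attain the Bound

We now run Algorithm 1 with the *clipped squared hinge*, whose slope is
$$\Lambda(u)=\min\Big\{\beta,\ \frac{[u-c]_+}{\mu}\Big\},\qquad0<\mu\le\epsilon,\quad0\le c\le\epsilon.\tag{8}$$
For a parameter $\iota\ge1$, we set
$$\eta=\frac{\epsilon^2\mu}{\iota},\qquad\gamma=\epsilon\eta,\qquad T=\Big\lceil\frac{\iota}{\epsilon^4\mu}\Big\rceil,\tag{9}$$
and compute each $u_k^0$ from $\lceil\iota/\epsilon^2\rceil$ samples. The batch sizes are arbitrary, and $B=B_c=1$ is allowed. The output is $\mathbf x_{\hat t}$, with $\hat t$ uniform on $\{0,\dots,T-1\}$.

In this section and its proofs, constants may depend on $m,L,\rho,\delta,\beta$, $F(\mathbf x_0)-F_*$ and $P(\mathbf x_0)$. They do not depend on $\epsilon,\mu,c,\iota$ or the dimension.

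**Theorem 5.1.** *Suppose Assumptions 3.1–3.3 hold, and fix $\beta\ge\max\{2,(L+3)/\delta\}$. There is a constant $\iota_0$ such that, for $\iota\ge\iota_0$ and small enough $\epsilon$, the following holds with probability at least $0.95$. The output of Algorithm 1 with (8) and (9) lies within $O(\epsilon)$ of $\mathcal K_{O(\epsilon)}$, and if $c=\epsilon$ it is a nearly $O(\epsilon)$-KKT solution.*

**Remark:** For $\mu\in[\epsilon^2,\epsilon]$, the penalty (8) has width $\Theta(\mu)$. Theorems 4.1 and 5.1 therefore give the complexity $\Theta(\epsilon^{-4}\mu^{-1})$ over this whole range. In particular, the optimal complexity over all penalties is $\Theta(\epsilon^{-5})$.

The clipping can be removed on a class that contains all the instances of Section 4.

**Theorem 5.2.** *Suppose Assumptions 3.1–3.3 hold, the oracles are bounded, and $\mathbf x_0$ is feasible. Run Algorithm 1 with the squared hinge $\psi(u)=[u-c]_+^2/(2\epsilon)$, where $0\le c\le\epsilon$. Use (9) with $\mu=\epsilon$ and $\iota=\iota_1\log(1/\epsilon)$ for a large enough constant $\iota_1$, so that $T=O(\epsilon^{-5}\log\frac1\epsilon)$. Then, for small enough $\epsilon$, the conclusion of Theorem 5.1 holds with probability at least $0.9$.*

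**Remark:** The estimate $O(\epsilon^{-12})$ arises from bounding the Lipschitz and weak convexity constants of the penalized objective by $O(1/\epsilon)$. Our proof shows that, with high probability, the iterates stay within $O(\epsilon)$ of $\mathcal X$, where the slope of the squared hinge is $O(1)$.

The two theorems are proved in Appendices C and D.

## 6 Conclusion and Discussion

We have shown that the single-loop penalty method has complexity $\Theta(\epsilon^{-6})$ with the hinge and $\Theta(\epsilon^{-5})$ with the best penalty. The kink that makes a penalty exact also passes the tracking error directly to the iterates, and this costs a factor $1/\epsilon$.

The lower bounds concern Algorithm 1 and its SPIDER variant, with parameters that are tuned freely but held fixed during the run. They are not bounds for all algorithms. In particular, they do not cover momentum, step size schedules, or values of $\gamma'$ other than the prescribed one. The upper bounds hold with constant probability, their dependence on $m$ and $\delta$ is not optimized, and the nearby point $\bar{\mathbf x}$ is $O(\epsilon)$-feasible, as Definition 3.4 allows, rather than exactly feasible.

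## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- D. Azé, J.-N. Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM: COCV*, 2004.
- D. Boob, Q. Deng, G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. *Math. Program.*, 2023.
- C. Cartis, N. Gould, Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.
- X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. *NeurIPS*, 2025. arXiv:2506.02504.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
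- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- Q. Hu, D. Zhu, T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. *NeurIPS*, 2023.
- Y. Huang, Q. Lin. Oracle complexity of single-loop switching subgradient methods for non-smooth weakly convex functional constrained optimization. *NeurIPS*, 2023.
- W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. *NeurIPS*, 2022.
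- G. Li et al. Model developmental safety: A safety-centric method and applications in vision-language models. Preprint, 2024.
- J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
- W. Liu, Y. Xu. A SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization. arXiv:2501.19214, 2025.
- R. Ma, Q. Lin, T. Yang. Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints. *ICML*, 2020.
- L. Tang, X. Wang, L. Zhang. Primal-dual Halpern-PAGE algorithm for constrained stochastic weakly convex optimization. arXiv:2606.25355, 2026.
- B. Wang, T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv:2312.02277, 2023.
- M. Yang, G. Li, Q. Hu, Q. Lin, T. Yang. Single-loop algorithms for stochastic non-convex optimization with weakly-convex constraints. *TMLR*, 2026. arXiv:2504.15243.

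## A Technical Lemmas

Both lemmas are standard; for the second, see Azé & Corvellec (2004). A *Rademacher sum* is a linear combination of independent uniform signs with fixed coefficients.

**Lemma A.1.** *If $X$ is a Rademacher sum with variance $v^2$, then $\Pr(X\ge v/2)=\Pr(X\le-v/2)\ge3/32$.*

*Proof.* Since $\mathbb EX^4\le3v^4$, the Paley–Zygmund inequality gives $\Pr(X^2\ge v^2/4)\ge(3/4)^2/3=3/16$. The law of $X$ is symmetric. ∎

**Lemma A.2.** *Under Assumptions 3.1 and 3.2, for all $\mathbf x$ and $r\ge0$,*
$$\min_{\|\mathbf y-\mathbf x\|\le r}P(\mathbf y)\le[P(\mathbf x)-\delta r]_+.$$
*Consequently $\operatorname{dist}(\mathbf x,\mathcal X)\le P(\mathbf x)/\delta$, and $F+\beta P\ge F_*$ whenever $\beta\ge L/\delta$.*

*Proof.* For $0<\delta'<\delta$, let $\mathbf y$ minimize $P+\delta'\|\cdot-\mathbf x\|$ over the ball. If $\mathbf y$ is interior, then $\operatorname{dist}(0,\partial P(\mathbf y))\le\delta'$, so $P(\mathbf y)=0$. Otherwise $P(\mathbf y)\le P(\mathbf x)-\delta'r$. Now let $\delta'\uparrow\delta$. The consequences follow by taking $r=P(\mathbf x)/\delta$ and using the Lipschitz continuity of $F$. ∎

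## B Proofs of Lemma 4.5 and Proposition 4.6

Throughout, $\eta\le6\alpha^2$, $a(2)\le8\epsilon$ and $\theta\le\theta_0$. All constants are absolute.

In Instances III and IV, induction shows that $q_t=(-1)^t\eta/2$, and that the sampled constraint gradient at $\mathbf x_t$ is exactly $(1,0,0,0)$. Put $\varrho=1-\gamma$, and let $\bar\xi_1^t,\bar\xi_2^t$ be the batch averages of the signs in (5). Since $\gamma'=\varrho$, Step 2 reads $u^{t+1}=h(\mathbf x_t;\mathcal B^t)+\varrho\,(u^t-h(\mathbf x_{t-1};\mathcal B^t))$. Hence
$$u^t=s_{t-1}+e_t,\qquad e_{t+1}=\varrho e_t+\zeta_t,\qquad\zeta_t=\gamma\bar\xi_1^t+\big(\operatorname{clip}(q_t)-\varrho\operatorname{clip}(q_{t-1})\big)\bar\xi_2^t.\tag{10}$$
For $t\ge1$, $\zeta_t$ is a Rademacher sum independent of $\mathcal F_t$, with variance
$$\sigma^2=\frac{\gamma^2+(2-\gamma)^2\eta^2/16}{B}\ge\frac{\max\{\gamma,\eta\}^2}{16B}.\tag{11}$$
Fix $t_0\ge1$, and write
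$$e_{t_0+j}=\varrho^je_{t_0}+X_j,\qquad X_j=\sum_{i=0}^{j-1}\varrho^{j-1-i}\zeta_{t_0+i}.$$
All probabilities below are conditional on $\mathcal F_{t_0}$.

### B.1 Instance III

Here the error is much larger than $\epsilon$, and it pushes $s$ deep into the feasible region. Take $n=\lceil\sqrt\epsilon/\eta\rceil$, which is $O(\theta^{1/4}/\eta)$ by (7). We first show that
$$\Pr(e_{t_0+j}\ge1000\epsilon)\ge3/32\qquad\text{for }n/2\le j<n.\tag{12}$$

We have $|e_0|\le2$, $|\zeta_t|\le\gamma+\eta/2$ and $\eta/\gamma\le A\nu\le1$. So (10) gives $|e_{t_0}|\le4$. Next, $\gamma j\ge\sqrt\epsilon/(2A\nu)\ge1/(2A\sqrt\epsilon)$. For small $\epsilon$ it follows that $\varrho^j\le\epsilon/4$, so $\varrho^j|e_{t_0}|\le\epsilon$. Finally,
$$\operatorname{Var}X_j=\sigma^2\,\frac{1-\varrho^{2j}}{1-\varrho^2}\ge\frac{\sigma^2}{4\gamma}\ge\frac{\gamma}{4B}\ge\frac{\epsilon^2}{4A\theta}\ge(2002\epsilon)^2$$
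when $\theta_0$ is small. Lemma A.1 now gives (12).

Step $t$ is blocked exactly when $|s_t|>900\epsilon$. For small $\epsilon$ the slope of $D$ is at most $1/100$, so
$$s_{t+1}-s_t\le\eta\big(0.02-\Lambda(u^t)\big).$$
Call step $t$ *exceptional* if it is unblocked and $e_t\ge1000\epsilon$. At such a step, $s_{t-1}\ge-901\epsilon$ and $u^t\ge99\epsilon>a(2)$, so $s_{t+1}\le s_t-\eta$.

Consider the projection of $s_t$ onto $[-1000\epsilon,1000\epsilon]$. It rises by at most $0.02\eta$ at every step and falls by at least $\eta$ at every exceptional step. The window therefore contains at most $0.02n+2000\epsilon/\eta\le0.021n$ exceptional steps. By (12), the expected number of blocked steps is at least
$$\tfrac3{32}\lfloor n/2\rfloor-0.021n\ge8\kappa n.\qquad∎$$

### B.2 Instance IV

Define
$$W=\frac{3\alpha^2}{b}=12K^2\epsilon\sqrt\nu,\qquad\tau=\frac{W}{b\eta}=\frac{48K^2\nu}{\eta}\ge8.$$
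Then $2\eta\le W$, and $a^+-a^-\le W$ by (4).

Let $y_t=\alpha p_t/b$ be the center of the groove. Step $t$ is unblocked exactly when $|s_t-y_t|\le W$. The center moves slowly: $|y_{t+1}-y_t|\le\eta\alpha^2/b\le\eta W$. Put
$$d_t=s_t-y_{t_0},\qquad Z_t=e_t+y_{t_0}-a^-.$$
Every unblocked step $t\in[t_0,t_0+1/\eta]$ has $|d_t|\le2W$. The update of $s$ gives
$$u^t=a^-+d_{t-1}+Z_t,\qquad\big|d_{t+1}-d_t-\eta(\lambda_0-\Lambda(u^t))\big|\le\eta b.\tag{13}$$
Since $\lambda_0+b\le2$ and $\Lambda\ge0$, we always have
$$d_{t+1}-d_t\le W.\tag{14}$$
Downward steps may be arbitrarily large, because $\Lambda$ is not assumed to be bounded.

**Lemma B.1.** *Let $\mathcal T=[t_1,t_1+\ell)$ be an interval of steps inside $[t_0,t_0+1/\eta]$, with $\ell\ge20\tau$. Suppose that $H:=|Z_{t_1}|\ge300W$ and that $|Z_t-Z_{t_1}|\le H/5$ on $\mathcal T$. Then at least $\ell/2$ steps of $\mathcal T$ are blocked.*

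*Proof.* *Case $Z_{t_1}>0$.* Let $t\in\mathcal T$. If $d_t\ge-3W$, then $d_{t-1}\ge-4W$ by (14), so $u^t>a^+$. Then (2) and (13) give $d_{t+1}\le d_t-\eta b$. If $d_t<-3W$, then $d_{t+1}<-2W$ by (14). So $d_t$ crosses $[-2W,2W]$ at most once during $\mathcal T$, and at most $4\tau+1\le\ell/2$ steps are unblocked.

*Case $Z_{t_1}<0$.* Now $Z_t\in[-1.2H,-0.8H]$ on $\mathcal T$. Let $v=\lambda_0-\Lambda(a^--0.7H)$, which lies in $[2b,2]$ by (2). For $i\in\mathcal T$, (2), (13) and the monotonicity of $\Lambda$ give three facts.

1. If $d_{i-1}<0.8H$, then $d_{i+1}>d_i$.
2. If $d_{i-1}\le0.1H$, then $d_{i+1}-d_i\ge\eta(v-b)\ge\eta v/2$.
3. If $d_{i-1}\ge0.5H$, then $d_{i+1}-d_i\le\eta(v+b)\le3\eta v/2$.

We cover the unblocked steps by disjoint runs. A run $[t,t')$ begins at the first unblocked step $t$ not yet covered. It ends at the first $t'>t$ in $\mathcal T$ with $d_{t'}\ge0.8H$, in which case we call it complete. If there is no such $t'$, it continues to the end of $\mathcal T$.

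By fact 1, $d_{t+1}<\dots<d_{t'}$. Since also $d_t\le2W$, every $i\in(t,t')$ with $|d_i|\le2W$ has $d_{i-1}\le2W\le0.1H$. By fact 2, the run contains at most
$$\frac{8W}{\eta v}+2\le\frac{10W}{\eta v}$$
unblocked steps, where we used $\eta v\le W$.

In a complete run, consider the first index $i$ with $d_i\ge0.5H+W$. By (14), $d_i\le0.6H$, and fact 3 applies from this index until $t'$. The run therefore has length at least
$$\frac{0.2H}{3\eta v/2}\ge\frac{40W}{\eta v}.$$
So at most a quarter of the steps in a complete run are unblocked. Only the last run can be incomplete, and it contains at most $10W/(\eta v)\le5\tau\le\ell/4$ unblocked steps. ∎

It remains to show that such an interval occurs with constant probability, whatever the past. Set
$$\ell=\big\lceil20\tau+144W^2/\sigma^2\big\rceil,\qquad n'=10^4\ell,\qquad n=3n'.$$
Since $W^2=144K^4\theta\eta/B$, (11) gives
$$\frac{W^2}{\sigma^2}\le\frac{2304K^4\theta}{\max\{\gamma,\eta\}}.$$
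Also $\eta\tau=O(\theta)$ by (7), and $\gamma\tau\le48K^2/A$ by the condition defining Instance IV. For small $\theta_0$, these bounds yield
$$n\eta=O(\theta),\qquad n\eta\le1,\qquad\gamma n'\le\tfrac12.\tag{15}$$

*Choice of the interval.* Write $Z_{t_0+j}=Y_j+X_j$, where $Y_j=\varrho^je_{t_0}+y_{t_0}-a^-$ is $\mathcal F_{t_0}$-measurable. By (15),
$$|Y_{n'}-Y_{2n'}|=\varrho^{n'}(1-\varrho^{n'})|e_{t_0}|\ge\tfrac12\gamma n'\varrho^{n'}|e_{t_0}|.$$
We can thus choose an $\mathcal F_{t_0}$-measurable $j\in\{n',2n'\}$ with
$$|Y_j|\ge\tfrac14\gamma n'\varrho^{n'}|e_{t_0}|.\tag{16}$$
Put $t_1=t_0+j$.

*The error moves far.* For $i<n'$ we have $\varrho^i\ge1/2$, so $\operatorname{Var}X_j\ge\sigma^2n'/4$. By Lemma A.1, with probability at least $3/32$ we have both $X_jY_j\ge0$ and $|X_j|\ge25\sigma\sqrt\ell$. On this event,
$$H=|Y_j|+|X_j|\ge25\sigma\sqrt\ell\ge300W.$$

*The error then stays put.* Let $S_i=\zeta_{t_1}+\dots+\zeta_{t_1+i-1}$. By Kolmogorov's inequality, $\max_{i\le\ell}|S_i|\le2\sigma\sqrt\ell$ with probability at least $3/4$, independently of $X_j$. Summation by parts in (10) gives, for $0\le i<\ell$,
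$$Z_{t_1+i}-Z_{t_1}=-(1-\varrho^i)(\varrho^je_{t_0}+X_j)+S_i-\gamma\sum_{l=1}^{i-1}\varrho^{i-1-l}S_l.$$
On the two events, (15) and (16) bound the first term in absolute value by $\gamma\ell(\varrho^{n'}|e_{t_0}|+|X_j|)\le4\cdot10^{-4}H$. The other two terms together are at most $4\sigma\sqrt\ell\le0.16H$. So Lemma B.1 applies.

The expected number of blocked steps in $[t_0,t_0+n)$ is therefore at least
$$\frac3{32}\cdot\frac34\cdot\frac\ell2\ge10^{-6}n\ge8\kappa n.$$
This completes the proof of Lemma 4.5. ∎

### B.3 Proof of Proposition 4.6

Instances I and II are noise-free, so their analysis is unchanged. Lemmas 4.3, 4.4 and B.1 do not depend on how $e_t$ is generated. The proof of Theorem 4.1 used Lemma 4.5 only with $4\kappa$ in place of $8\kappa$. It suffices to establish that weaker statement, and we choose the instance according to $Q$.

*Short period: $Q\le20\tau$.* Use Instance III with $n=\lceil\sqrt\epsilon/\eta\rceil$, which is at least $2Q$ for small $\epsilon$. For $j\ge n/2$ there is a restart in $[t_0,t_0+j)$. Hence $e_{t_0+j}$ is a Rademacher sum independent of $\mathcal F_{t_0}$, with variance at least
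$$\frac1{B_0}\ge\frac1{QB}\ge\frac{\epsilon^2}{960K^2\theta}.$$
This gives (12) for small $\theta_0$, and the rest of B.1 applies unchanged.

*Medium period: $20\tau<Q\le\sqrt\theta/\eta$.* Use Instance IV with $\xi_2$ replaced by $0$, and take $n=3Q$. The window contains a restart followed by $Q$ steps on which $e_t$ is constant. This constant is a Rademacher sum independent of $\mathcal F_{t_0}$, with variance
$$\frac1{B_0}\ge\frac{\epsilon^2\nu}{\theta^{3/2}}\ge(600W)^2.$$
By Lemma A.1, with probability at least $3/32$ we have $|Z_t|\ge300W$ on these steps. Lemma B.1 with $\ell=Q$ then gives an expected blocked fraction of at least $1/64$.

*Long period: all other $Q$.* Here $Q>\sqrt\theta/\eta$. Use Instance IV. Between restarts, (10) holds with $\gamma=0$ and $\sigma^2=\eta^2/(4B_1)\ge\eta^2/(16B)$. So B.2 applies to every restart-free window of length $n=O(\theta/\eta)$. For small $\theta_0$ we have $2n\le Q$, and one of any two consecutive windows is restart-free. Windows of length $2n$ therefore have an expected blocked fraction of at least $4\kappa$. ∎

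## C Proof of Theorem 5.1

Since $\Lambda\le\beta$, we have $\mathbb E_t\|G_t\|^2\le\bar L^2$ with $\bar L=(1+\beta)L$.

**Step 1: the tracking error.** Fix $k$ and let $\omega=B_c/m$. Write
$$d_k^t=h_k(\mathbf x_t)-h_k(\mathbf x_{t-1}),\qquad\hat d_k^t=h_k(\mathbf x_t;\mathcal B_k^t)-h_k(\mathbf x_{t-1};\mathcal B_k^t),\qquad n_k^t=h_k(\mathbf x_t;\mathcal B_k^t)-h_k(\mathbf x_t).$$
The first two have second moment $O(\eta^2)$, and the third has second moment $O(1)$. The increment $\Delta_k^t=e_k^{t+1}-e_k^t$ equals
$$\Delta_k^t=\mathbf 1\{k\in\mathcal B_c^t\}\big(\gamma(n_k^t+d_k^t-e_k^t)+\gamma'\hat d_k^t\big)-d_k^t.\tag{17}$$
Using the value of $\gamma'$, together with $\gamma'=O(1)$ and $\gamma\le\eta$, we get
$$\mathbb E_t\Delta_k^t=-\omega\gamma e_k^t+\frac{(1-\omega)\gamma}{1-\gamma}\,d_k^t,\qquad\mathbb E(\Delta_k^t)^2\le2\gamma^2\,\mathbb E(e_k^t)^2+O(\eta^2).\tag{18}$$
Expand $(e_k^t+\Delta_k^t)^2$ and apply Young's inequality to the product $e_k^td_k^t$. For small $\epsilon$ this gives
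$$\mathbb E(e_k^{t+1})^2\le(1-\omega\gamma)\,\mathbb E(e_k^t)^2+O(\eta^2).$$
Both $\mathbb E(e_k^0)^2$ and $\eta^2/\gamma$ are $O(\epsilon^2/\iota)$. Hence, for all $t$,
$$\mathbb E(e_k^t)^2=O(\epsilon^2/\iota),\qquad\mathbb E\big|\mathbb E_t\Delta_k^t\big|=O(\gamma\epsilon),\qquad\mathbb E(\Delta_k^t)^2=O(\eta^2).\tag{19}$$

**Step 2: an envelope that moves with the error.** For $\mathbf e\in\mathbb R^m$, define
$$\Phi(\mathbf y,\mathbf e)=F(\mathbf y)+\frac1m\sum_k\psi\big(h_k(\mathbf y)+e_k\big).$$
The penalty $\psi$ is convex, nondecreasing and $\beta$-Lipschitz. So $\Phi(\cdot,\mathbf e)$ is $\bar\rho$-weakly convex with $\bar\rho=1+(1+\beta)\rho$, and $\Phi(\mathbf y,\cdot)$ is $\beta$-Lipschitz in $\|\cdot\|_\infty$. By (8),
$$\big|\Phi(\mathbf y,\mathbf e)-F(\mathbf y)-\beta P(\mathbf y)\big|\le\beta\big(c+\beta\mu+\|\mathbf e\|_\infty\big).\tag{20}$$
Let
$$V_t=\min_{\mathbf y}\big\{\Phi(\mathbf y,\mathbf e^t)+\bar\rho\|\mathbf y-\mathbf x_t\|^2\big\},$$
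and let $\bar{\mathbf x}_t$ be the minimizer. Then $\mathbf v_t=2\bar\rho(\mathbf x_t-\bar{\mathbf x}_t)$ is a subgradient of $\Phi(\cdot,\mathbf e^t)$ at $\bar{\mathbf x}_t$. Using $\bar{\mathbf x}_t$ as a candidate at time $t+1$ gives
$$V_{t+1}\le V_t+\big[\Phi(\bar{\mathbf x}_t,\mathbf e^{t+1})-\Phi(\bar{\mathbf x}_t,\mathbf e^t)\big]+2\bar\rho\eta\langle G_t,\bar{\mathbf x}_t-\mathbf x_t\rangle+\bar\rho\eta^2\|G_t\|^2.\tag{21}$$

Since $\Lambda$ is $1/\mu$-Lipschitz, the bracket is at most
$$\frac1m\sum_k\Big(\Lambda\big(h_k(\bar{\mathbf x}_t)+e_k^t\big)\Delta_k^t+\frac{(\Delta_k^t)^2}{2\mu}\Big).$$
The coefficient of $\Delta_k^t$ is $\mathcal F_t$-measurable and lies in $[0,\beta]$. By (19) and (9), the expectation of the bracket is at most $O(\gamma\epsilon+\eta^2/\mu)=O(\eta\epsilon^2)$.

Next, $u_k^t=h_k(\mathbf x_t)+e_k^t-d_k^t$, so $\mathbb E_tG_t$ is a subgradient of $\Phi(\cdot,\mathbf e^t-\mathbf d^t)$ at $\mathbf x_t$. Therefore
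$$\begin{aligned}\langle\mathbb E_tG_t,\bar{\mathbf x}_t-\mathbf x_t\rangle&\le\Phi(\bar{\mathbf x}_t,\mathbf e^t)-\Phi(\mathbf x_t,\mathbf e^t)+\tfrac{\bar\rho}2\|\bar{\mathbf x}_t-\mathbf x_t\|^2+2\beta\|\mathbf d^t\|_\infty\\&\le-\tfrac{\bar\rho}2\|\bar{\mathbf x}_t-\mathbf x_t\|^2+2\beta L\|\mathbf x_t-\mathbf x_{t-1}\|,\end{aligned}$$
where the second line uses $V_t\le\Phi(\mathbf x_t,\mathbf e^t)$. Substituting into (21) and using $\eta\le\epsilon^2$, we obtain
$$\mathbb EV_{t+1}\le\mathbb EV_t-\frac\eta4\,\mathbb E\|\mathbf v_t\|^2+O(\eta\epsilon^2).$$
By (19), (20) and Lemma A.2,
$$\mathbb EV_0-\mathbb EV_T\le F(\mathbf x_0)+\beta P(\mathbf x_0)-F_*+O(\epsilon).$$
Summing over $t$ and using $\eta T\ge\epsilon^{-2}$ gives $\mathbb E\|\mathbf v_{\hat t}\|^2=O(\epsilon^2)$.

**Step 3: the KKT conditions.** We drop the index $\hat t$. By Markov's inequality and (19), for large $\iota_0$ we have, with probability at least $0.95$,
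$$\|\mathbf v\|=O(\epsilon)\le1\qquad\text{and}\qquad\|\mathbf e\|_\infty\le\epsilon.$$
Work on this event. Then $\|\mathbf x-\bar{\mathbf x}\|=O(\epsilon)$, and the chain rule gives
$$\mathbf v\in\partial F(\bar{\mathbf x})+\sum_k\lambda_k\partial h_k(\bar{\mathbf x}),\qquad\lambda_k=\tfrac1m\Lambda\big(h_k(\bar{\mathbf x})+e_k\big)\in[0,\beta/m].$$

For feasibility, let $r=\min\{P(\bar{\mathbf x})/\delta,\,1/\bar\rho\}$. Lemma A.2 gives a point $\mathbf y$ with $\|\mathbf y-\bar{\mathbf x}\|\le r$ and $P(\mathbf y)\le P(\bar{\mathbf x})-\delta r$. By weak convexity and (20),
$$-\tfrac32r\le\Phi(\mathbf y,\mathbf e)-\Phi(\bar{\mathbf x},\mathbf e)\le(L-\beta\delta)r+O(\epsilon)\le-3r+O(\epsilon).$$
Thus $r=O(\epsilon)$. For small $\epsilon$ this is less than $1/\bar\rho$, so $h_k(\bar{\mathbf x})\le mP(\bar{\mathbf x})=m\delta r=O(\epsilon)$ for all $k$.

Finally, $\lambda_k>0$ implies $h_k(\bar{\mathbf x})>c-e_k\ge c-\epsilon$. Hence $|\lambda_kh_k(\bar{\mathbf x})|=O(\epsilon)$. If $c=\epsilon$, it also follows that $\lambda_k=0$ whenever $h_k(\bar{\mathbf x})<0$. ∎

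## D Proof of Theorem 5.2

Choose constants
$$A_1\ge\max\Big\{1,\frac{10}\delta,\frac{4m(L+10)}{\delta^2}\Big\},\qquad\beta\ge\max\Big\{\frac{L+3}\delta,\ \delta A_1,\ 2LA_1+2\Big\}.$$
Consider the run with the clipped penalty (8), with this $\beta$ and $\mu=\epsilon$, driven by the same samples as the squared-hinge run. We show that, with probability at least $1-2\epsilon$, it satisfies $u_k^t\le\beta\epsilon$ for all $k$ and all $t\le T$. On that event the clipping has no effect and the two runs coincide, so Theorem 5.1 finishes the proof.

In the clipped run, $\|G_t\|\le\bar L$ at every step, because the oracles are bounded.

**Step 1: the error is uniformly small.** Let
$$\zeta_k^t=(\Delta_k^t-\mathbb E_t\Delta_k^t)\,\mathbf 1\{|e_k^t|\le1\}.$$
By (17), these are martingale differences of size $O(\eta)$. By (18), up to and including the first time at which $|e_k^t|>1$,
$$e_k^t=(1-\omega\gamma)^te_k^0+\sum_{i<t}(1-\omega\gamma)^{t-1-i}\zeta_k^i+O(\eta).$$
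Hoeffding's inequality gives $\Pr(|e_k^0|>\epsilon/3)\le2e^{-\Omega(\iota)}$. By the Azuma–Hoeffding inequality, the sum exceeds $\epsilon/3$ in absolute value with probability at most $2e^{-\Omega(\epsilon^2\gamma/\eta^2)}=2e^{-\Omega(\iota)}$. For large $\iota_1$, a union bound shows that $|e_k^t|\le\epsilon$ for all $k$ and all $t\le T$, with probability at least $1-\epsilon$. On this event, for every $t\le T$,
$$|u_k^t-h_k(\mathbf x_t)|\le2\epsilon\quad\text{for all }k.\tag{22}$$

**Step 2: the iterates drift toward $\mathcal X$.** We use a drift argument in the manner of Hajek (1982). Let $R_t=\operatorname{dist}(\mathbf x_t,\mathcal X)$, and let $\mathbf y$ be a nearest feasible point. Suppose that (22) holds at time $t$ and that $R_t\in[A_1\epsilon,2A_1\epsilon]$. For small $\epsilon$, weak convexity and $h_k(\mathbf y)\le0$ give
$$\langle\mathbf g,\mathbf x_t-\mathbf y\rangle\ge h_k(\mathbf x_t)-\tfrac\rho2R_t^2\ge u_k^t-3\epsilon\qquad\text{for all }\mathbf g\in\partial h_k(\mathbf x_t).$$
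For every $u$ we have $\Lambda(u)(u-3\epsilon)\ge-9\epsilon$. By Lemma A.2, some $k$ has $h_k(\mathbf x_t)\ge\delta R_t$. For this $k$, we have $u_k^t-3\epsilon\ge\delta R_t/2$ and $\Lambda(u_k^t)\ge\delta A_1/2$. Therefore
$$\langle\mathbb E_tG_t,\mathbf x_t-\mathbf y\rangle\ge-LR_t-9\epsilon+\frac{\delta^2A_1}{4m}R_t\ge R_t.$$
Moreover,
$$R_{t+1}\le\|\mathbf x_t-\mathbf y-\eta G_t\|\le R_t-\frac{\eta\langle G_t,\mathbf x_t-\mathbf y\rangle}{R_t}+\frac{\eta^2\bar L^2}{2R_t}.$$
So $\mathbb E_tR_{t+1}\le R_t-\eta/2$ at every such time.

**Step 3: the iterates stay near $\mathcal X$.** We have $R_0=0$ and $|R_{t+1}-R_t|\le\eta\bar L\le A_1\epsilon/2$. Suppose that (22) holds for all $t\le T$ and that $R_t$ first exceeds $2A_1\epsilon$ at a time $t_2\le T$. Let $t_1-1$ be the last earlier time with $R_t<A_1\epsilon$. Step 2 applies throughout $[t_1,t_2)$, so
$$\sum_{t=t_1}^{t_2-1}\big(R_{t+1}-\mathbb E_tR_{t+1}\big)\ge\frac{A_1\epsilon+(t_2-t_1)\eta}2.$$
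For each fixed pair $(t_1,t_2)$, the Azuma–Hoeffding inequality bounds the probability of this inequality by $\exp(-A_1\epsilon/(8\eta\bar L^2))$. Since $\eta\le\epsilon^3$, the sum over all pairs is at most $\epsilon$ for small $\epsilon$.

With probability at least $1-2\epsilon$, then, both (22) and $R_t\le2A_1\epsilon$ hold for all $t\le T$. On this event,
$$u_k^t\le LR_t+2\epsilon\le(2LA_1+2)\epsilon\le\beta\epsilon,$$
as required. ∎
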